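# SOFTMAX ATTENTION CAN BE TRAINED AT A RATE INDEPENDENT OF ITS SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse attention makes the loss of an underparameterized softmax model ill-conditioned, and Gradient Descent stalls on it. We prove that first-order training can avoid this slowdown. Our method keeps only the sign of each residual and removes the softmax Jacobian from the backward pass. In a teacher–student setting where the values have a smooth, known density given the keys, it recovers the teacher from any initialization at a linear rate. Neither the rate nor the sample size depends on the sparsity of the attention, and the sample size is linear in the number of score parameters. The result extends to several heads with trained value vectors, with polynomial dependence on the number of heads and a delay linear in the norm of the teacher. For Gaussian tokens whose values are determined by their keys, we prove a sparsity-independent rate for ordinary normalized SGD with restarts. Unnormalized SGD needs time exponential in the norm of the teacher.

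## 1 INTRODUCTION

Stochastic Gradient Descent (SGD) trains transformers poorly, while normalized and adaptive methods train them well (Zhang et al., 2020; Kunstner et al., 2023). The paper *Softmax-Induced Ill-Conditioning in Transformer Models* (Anonymous) traces part of this difficulty to the softmax. It studies one attention head with fixed values. Under a subspace condition on the keys, it shows that the local condition number can grow like the square of the ratio between large and small attention weights. This ratio is exponential in the norm of the teacher. That paper leaves open a global analysis of the underparameterized regime, and the design of an algorithm that overcomes the ill-conditioning.

Existing global guarantees do not reach this regime. They use overparameterization (Wu et al., 2023), stay close to a linearized model (Arda et al., 2026), or keep the attention scores small (Goel et al., 2026). A sparse teacher brings two further obstacles. Most examples have exponentially small gradients. The model is also nearly discontinuous on the scale of the teacher, so Lipschitz arguments give sample bounds that deteriorate with sparsity. We therefore ask:

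*Can a first-order method learn an arbitrarily sparse attention layer as fast, and from as few examples, as a diffuse one?*

### 1.1 Paper Contributions

1. We prove global linear convergence for underparameterized softmax attention, with rate and sample size independent of the teacher's sparsity (Theorem 1). The theorem allows non-Gaussian keys, trainable key–query matrices, trainable value vectors and many heads.
2. We treat the Gaussian model from the synthetic experiments of Anonymous with exact gradients. Normalized SGD converges at a sparsity-independent rate in a basin whose radius grows linearly with the norm of the teacher. One full gradient identifies a plane that meets this basin (Theorem 2).
3. We show that unnormalized SGD is exponentially slower on Gaussian data (Proposition 1).

The main technical step shows that the direction of a difference of two softmax vectors is nearly constant on the cells of a hyperplane arrangement. The number of hyperplanes does not depend on the size of the scores.

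**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. We set $\hat x=x/\|x\|$, with $\hat 0=0$ and $\operatorname{sign}(0)=0$. The softmax is $\phi$. Its Jacobian at $s$ is $J(\phi(s))$, where $J(a)=\operatorname{diag}(a)-aa^\top$. For $x\in\mathbb R^n$, let
$$\operatorname{gap}(x)=\min_{j\ne l}|x_j-x_l|,\qquad \operatorname{osc}(x)=\max_{j,l}|x_j-x_l|.$$
The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 PRELIMINARIES

An example has $n\ge2$ tokens. For each head $h\in[H]$ it provides key features $K^h\in\mathbb R^{n\times d}$ and value features $U^h\in\mathbb R^{n\times m}$. The model is
$$f(K,U;\theta)=\sum_{h=1}^H\phi(K^hp_h)^\top U^hv_h,\qquad \theta=(p_h,v_h)_{h\in[H]}. \tag{1}$$
We call the $2H$ vectors $p_h,v_h$ the *blocks* of $\theta$. The model of Anonymous is the case $H=m=1$, with $K=XW$, $U=Xv$ and the value block frozen at $1$. A trainable key–query matrix is also covered: take the rows of $K^h$ to be $\operatorname{vec}(x_jq^\top)$, where $q$ is the query.

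**Problem Setting.** We observe $N$ independent, identically distributed examples $(K_i,U_i,y_i)$ and write $f_i(\theta)=f(K_i,U_i;\theta)$. The goal is to recover the teacher that produced the labels.

**Assumption A.** *There is $M\ge2$ such that the following hold.*

(A1) ***Realizability.*** *We have $y_i=f_i(\theta^\star)$, with $\|v_h^\star\|\ge1/M$ for every $h$.*

(A2) ***Spread keys.*** *For any two rows $k,k'$ of any $K^h$, any unit vector $x$ and any $t>0$,*
$$\mathbb E\langle k,x\rangle^2\le1,\qquad \mathbb P\big(|\langle k-k',x\rangle|\le t\big)\le M\sqrt t.$$

(A3) ***Smooth values.*** *Given $K$, the array $U\in\mathbb R^{Hnm}$ has a positive $C^1$ density $\pi$. Let $S=-\nabla_U\log\pi(U\mid K)$. For a unit array $R$, let $\pi_R$ be the conditional density of $\langle U,R\rangle$. For every unit $R$,*
$$\mathbb E[\langle S,R\rangle^2\mid K]\le1,\qquad \mathbb E\langle U,R\rangle^2\le M,$$
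*and $\mathbb E\inf_{\|R\|=1}\pi_R(0)\ge1/M$.*

**Discussion.** Nothing is assumed about $p_h^\star$, so the attention may be arbitrarily sparse. Our algorithm uses $S$, which depends only on the input distribution. Three examples illustrate the assumption.

- If $U$ is standard Gaussian and independent of $K$, then $S=U$ and (A3) holds with $M=3$.
- Let the $x_j$ and $q$ be independent, isotropic and log-concave. Then (A2) holds with an absolute $M$, both for rows $x_j$ and for rows $\operatorname{vec}(x_jq^\top)$. This follows from the inequality of Carbery & Wright (2001): for a log-concave random vector $Y$ and a nonzero polynomial $P$ of degree at most two,
$$\mathbb P\big(|P(Y)|\le t\,(\mathbb EP(Y)^2)^{1/2}\big)\le C\sqrt t. \tag{2}$$
- Let $K=XW$ and $U=Xv$, where $X$ is standard Gaussian and $W$ has orthonormal columns. Suppose the component $v_\perp$ of $v$ orthogonal to the range of $W$ has norm one. Then $S=Xv_\perp$, and we may take $M=3(1+\|W^\top v\|^2)^{n/2}$.

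Assumption (A3) excludes values that are a function of the keys, as happens when $W$ is invertible. Section 3.2 treats that case.

**Differences of Softmax Vectors.** The next lemma controls directions, and none of its constants depends on the size of the scores. For $s^\star\in\mathbb R^n$, let $j_1,j_2$ index its two largest entries, and put
$$\tilde J(s)=\frac{J(\phi(s))}{\phi(s)_{j_1}\phi(s)_{j_2}}.$$

**Lemma 1.** *Let $a^\star=\phi(s^\star)$, $a=\phi(s^\star+\delta)$, $b=a-a^\star$ and $F_{jl}=a_ja_l^\star-a_la_j^\star$. Then:*

1. *$\langle b,\delta\rangle\ge\frac12\operatorname{gap}(\delta)\|b\|$.*
2. *$b_j=\sum_lF_{jl}$ and $\max_{j,l}|F_{jl}|\le\sqrt n\,\|b\|$.*
3. *$\|\tilde J(s^\star)\|_{op}\le n$. If $\operatorname{osc}(\delta)\le\gamma(1+\operatorname{gap}(s^\star))$ with $\gamma\le1/4$, then $\|\tilde J(s^\star+\delta)-\tilde J(s^\star)\|_{op}\le4n\gamma$.*

## 3 MAIN RESULTS

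We first change the backward pass and obtain a global guarantee. We then keep exact gradients and change only their normalization. Finally we compare both methods with SGD.

### 3.1 GLOBAL CONVERGENCE IN THE UNDERPARAMETERIZED CASE

Let $\sigma_i(\theta)=\operatorname{sign}(f_i(\theta)-y_i)$. The directions for $p_h$ and $v_h$ are
$$G_h=\frac1N\sum_{i=1}^N\sigma_i\,(K_i^h)^\top S_i^h\,\hat v_h,\qquad G_h'=\frac1N\sum_{i=1}^N\sigma_i\,(S_i^h)^\top\mathbb 1_n. \tag{3}$$
When $S=U$, these are, up to scale, gradients of the absolute loss with a modified backward pass. In $G_h$ the softmax Jacobian is replaced by the identity. In $G_h'$ the attention is replaced by uniform weights.

**Jacobian-Free Descent.** The method has two constants $\kappa,\tau$. Each block carries a radius, initially $r_0$. One step proceeds as follows.

1. If values are trained and $\max_h\|G_h'\|\ge\tau$, select the $v_h$ attaining this maximum. Otherwise select the $p_h$ with the largest $\|G_h\|$.
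2. Let $G$ be the direction of the selected block and $r$ its radius. Subtract $\kappa r\hat G$ from the block, and replace $r$ by $\sqrt{1-\kappa^2}\,r$.

After $T$ steps, return the iterate at which the selected block had the smallest radius.

**Theorem 1. (Sparsity-independent linear convergence).** *Let Assumption A hold, and put $Q=nHM$. There is an absolute constant $C$, and there are $\kappa,\tau\ge Q^{-C}$ (defined in Appendix C.4), with the following property. Let $\zeta\in(0,1)$ and*
$$N\ge(Q/\zeta)^C\,dm.$$
*With probability at least $1-\zeta$, the following hold for every $r_0$, every $T\ge1$ and every initialization whose blocks are within $r_0$ of those of $\theta^\star$.*

(i) ***One head, fixed values.*** *If $H=1$ and $v_1$ is frozen at $v_1^\star$, the $T$-th iterate satisfies*
$$\|p_T-p^\star\|\le(1-\kappa^2)^{T/2}\,r_0.$$

(ii) ***Many heads, all blocks trained.*** *If $r_0\ge1$ also bounds the norms of the blocks of $\theta^\star$, every block of the output has error at most*
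$$\exp\big(Q^Cr_0-T/Q^C\big).$$

**Remark 1.** *Take $m=1$ and fix $n$ and $M$. Then part (i) reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps from $O(d)$ examples, for every teacher. The order $d$ is necessary, because a continuous map from $\mathbb R^d$ to $\mathbb R^N$ cannot be injective when $N<d$. In part (ii), sparsity enters only through a delay of order $r_0$. For Gaussian keys, $\|p_h^\star\|$ is of the order of the logarithm of the attention ratio.*

**Why it works.** Consider one head with fixed values, and let $b$ be the attention of the student minus that of the teacher. Averaging over the values turns each term of $G_1$ into a nonnegative multiple of $K^\top\hat b$. The exponentially small size of $b$ disappears, and Lemma 1.1 shows that the resulting direction is correlated with $p-p^\star$. With several heads, a diffuse head can mask a sparse one in the residual. The selection rule always finds a block that is not masked, so some radius contracts at every step.

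### 3.2 Exact Gradients: Normalized SGD

We now take the full-rank model of Anonymous. The $X_i\in\mathbb R^{n\times d}$ are standard Gaussian, $v$ is a fixed unit vector, and
$$f_i(p)=\phi(X_ip)^\top X_iv,\qquad \ell_i(p)=\tfrac12\big(f_i(p)-f_i(p^\star)\big)^2,\qquad \mathcal L=\frac1N\sum_i\ell_i. \tag{4}$$
Normalized SGD draws a uniformly random set $I$ of $B$ examples and updates
$$p_{t+1}=p_t-\eta_t\,\hat g_I(p_t),\qquad g_I=\sum_{i\in I}\nabla\ell_i.$$

**Theorem 2. (Normalized SGD).** *There are an absolute constant $C$ and a number $\varrho=\varrho(n,B)\ge(nB)^{-C}$ with the following property. Let $d\ge CnB$ and $N\ge(nB)^Cd$. Fix any $p^\star$, put $\beta=\|p^\star\|$, and let $1+\beta\le\bar\beta\le2(1+\beta)$. With probability at least $0.99$ over the data:*

(i) ***Basin.*** *Let $\|p_0-p^\star\|\le\varrho\bar\beta/2$ and $T\ge1$. With the geometric step sizes of Appendix D.3, and with probability at least $0.99$ over the batches,*
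$$\|p_T-p^\star\|\le\bar\beta\exp\Big(-\frac{\varrho^2\,T}{64\,d\log(100T)}\Big).$$

(ii) ***Reaching the basin.*** *The span of $v$ and $\nabla\mathcal L(0)$ contains a point within $\varrho\bar\beta/4$ of $p^\star$.*

**Remark 2.** *The disc of radius $\bar\beta$ in this span has a $(\varrho\bar\beta/4)$-net of $O(\varrho^{-2})$ points. One of them satisfies the hypothesis of (i). So a number of restarts polynomial in $nB$, and independent of $d$ and $\beta$, includes a run that converges to the teacher.*

**Interpretation.** Normalization multiplies the Jacobians in a batch by one scalar, so their condition numbers are unchanged. In model (4), a badly conditioned softmax Jacobian is therefore compatible with fast training. What normalizing a small batch removes is the exponential variation in the *size* of the Jacobian across examples.

### 3.3 Separation from Unnormalized SGD

Consider one head with fixed scalar values and the squared loss. Let $k_0$ bound the norms of all keys, let $u_0$ bound the absolute values of all values, and put $A=4u_0^2k_0$. The *margin* of an example is the difference between its two largest scores at $p^\star$. By SGD we mean any iteration that subtracts $\eta_t$ times an average of gradients $\nabla\ell_i(p_t)$. This includes full-batch Gradient Descent.

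**Proposition 1.** *Let $\Delta>0$, and let $\mathcal B$ be the ball of radius $r=\Delta/(4k_0)$ around $p^\star$.*

(i) *Suppose all margins are at least $\Delta$ and $\eta_t\le r/(4A)$. From any point outside $\mathcal B$, SGD needs at least $e^{\Delta/2}/(2n)$ steps to come within $r/2$ of $p^\star$.*

(ii) *Let $V$ be the orthogonal complement of the keys of the examples with margin below $\Delta$. A step from a point of $\mathcal B$ moves the component in $V$ by at most $2nA\eta_te^{-\Delta/2}$.*

For Gaussian keys and $\beta=\|p^\star\|$, a margin is below $x\beta$ with probability at most $n^2x$. Hence (i) applies with $\Delta=\beta/(100n^2N)$, with probability $0.99$. Now fix $n,d,N$ and let $\beta$ grow. SGD needs $e^{\Omega(\beta)}$ steps to reach a fixed small relative error, while the step counts in Theorems 1(i) and 2 stay bounded.

Part (ii) matters already at moderate $\beta$. With $\Delta=\beta d/(200n^3N)$, Markov's inequality gives $\dim V\ge d/2$ with probability $0.99$.

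## 4 CONCLUSION

Softmax-induced ill-conditioning is not a barrier to first-order training. A simple change to the backward pass gives global linear convergence at a rate independent of sparsity. Normalizing small batches gives such a rate with exact gradients, within a large basin.

The results have limits. They concern one layer with noiseless labels, and they use the signs of residuals that can be exponentially small. The polynomials in $n$ and $H$ have high degree. Theorem 1 needs $S$, and Theorem 2 needs restarts. We do not know whether normalized SGD converges from an arbitrary initialization, and we make no claim about Adam.

## REFERENCES

Anonymous. Softmax-induced ill-conditioning in transformer models. Manuscript under review.

E. Arda, S. Cayci, and A. Eryilmaz. Finite-time analysis of gradient descent for shallow transformers. *arXiv:2601.16514*, 2026.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. In *NeurIPS*, 1995.

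Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. *arXiv:1308.3432*, 2013.

S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably learning attention with queries. *arXiv:2601.16873*, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

S. Chen and Y. Li. Provably learning a multi-head attention layer. *arXiv:2402.04084*, 2024.

D. Davis, D. Drusvyatskiy, and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. *arXiv:1907.09547*, 2019.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. *arXiv:2603.01514*, 2026.

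J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13, 1977.

E. Hazan, K. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. In *NeurIPS*, 2015.

M. Janzamin, H. Sedghi, and A. Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. *arXiv:1506.08473*, 2015.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NeurIPS*, 2011.

S. Kim and I. Kim. Provably learning multi-head attention with queries. *arXiv:2608.03294*, 2026.

F. Kunstner, J. Chen, J. W. Lavington, and M. Schmidt. Noise is not the main factor behind the gap between SGD and Adam on transformers, but sign descent might be. In *ICLR*, 2023.

Y. Liu, Z. Liu, C. Pehlevan, and J. Gore. Universal one-third time scaling in learning peaked distributions. *arXiv:2602.03685*, 2026.

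T. Stoker. Consistent estimation of scaled coefficients. *Econometrica*, 54, 1986.

B. Vasudeva, P. Deora, and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. *Transactions on Machine Learning Research*, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wu, F. Liu, G. Chrysos, and V. Cevher. On the convergence of encoder-only shallow transformers. In *NeurIPS*, 2023.

C. Zhang, Q. Zhao, Q. Gu, and Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. *arXiv:2603.22801*, 2026.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? In *NeurIPS*, 2020.

## A RELATED WORK

**Convergence for Softmax Attention.** The linear rates of Wu et al. (2023) and Anonymous require overparameterization. Goel et al. (2026) obtain geometric convergence to a statistical floor with a preconditioned method, for linear regression targets and norm-controlled scores. Zhang et al. (2026) study teachers with a fixed attention pattern. Vasudeva et al. (2025) show that normalized steps speed up convergence to a max-margin direction in classification. Liu et al. (2026) derive a power-law slowdown for peaked softmax outputs. To our knowledge, no earlier first-order guarantee recovers a general teacher with both rate and sample size independent of its sparsity.

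**Learning Attention Layers.** Chen & Li (2024) learn multi-head attention from random Boolean inputs under non-degeneracy conditions, in time exponential in a power of the number of heads. They also give evidence that exponential dependence is necessary in the worst case. Their keys and values are functions of the same tokens, so (A3) fails there and the two results are incomparable. Bhattamishra et al. (2026) and Kim & Kim (2026) recover parameters from chosen queries.

**Borrowed Ideas.** Omitting the derivative of a nonlinearity is the idea behind matching losses (Auer et al., 1995), the GLM-tron (Kakade et al., 2011) and the straight-through estimator (Bengio et al., 2013). Correlating with the gradient of the input log-density goes back to Stoker (1986), and was used for neural networks by Janzamin et al. (2015). Hazan et al. (2015) analyze normalized SGD for sigmoid models. Geometric step sizes are analyzed by Goffin (1977), and in the stochastic case by Davis et al. (2019). We use standard symmetrization, contraction, bounded-difference, VC and Gaussian matrix inequalities (Boucheron et al., 2013; Vershynin, 2018).

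## B PROOF OF LEMMA 1

*1.* Summing over $l$ gives $b_j=\sum_lF_{jl}$. The matrix $F$ is antisymmetric, and
$$F_{jl}=a_ja_l^\star\big(1-e^{-(\delta_j-\delta_l)}\big) \tag{5}$$
has the sign of $\delta_j-\delta_l$. Therefore
$$\langle b,\delta\rangle=\sum_{j<l}|F_{jl}|\,|\delta_j-\delta_l|\ge\operatorname{gap}(\delta)\sum_{j<l}|F_{jl}|\ge\tfrac12\operatorname{gap}(\delta)\|b\|_1\ge\tfrac12\operatorname{gap}(\delta)\|b\|.$$

*2.* Suppose $\delta_j>\delta_l$, and let $I=\{j':\delta_{j'}\ge\delta_j\}$. By antisymmetry, $\sum_{j'\in I}b_{j'}=\sum_{j'\in I,\,l'\notin I}F_{j'l'}$. All terms on the right are positive, and $F_{jl}$ is among them. Hence $F_{jl}\le\|b\|_1\le\sqrt n\|b\|$.

*3.* We have
$$z^\top\tilde J(s)z=\sum_{j<l}e^{s_j+s_l-s_{j_1}-s_{j_2}}(z_j-z_l)^2,\qquad\text{and}\qquad\sum_{j<l}(z_j-z_l)^2\le n\|z\|^2.$$
At $s^\star$ all weights are at most one, which gives the first claim. The weight of the pair $\{j_1,j_2\}$ is always one. Any other weight at $s^\star$ equals $e^{-x}$ for some $x\ge\operatorname{gap}(s^\star)$. Adding $\delta$ changes its exponent by at most $2\operatorname{osc}(\delta)\le2\gamma(1+x)$. So the weight changes by at most $2\gamma(1+x)e^{(1-x)/2}\le4\gamma$. □

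## C PROOF OF THEOREM 1

Write $e_h=p_h-p_h^\star$ and $e_h'=v_h-v_h^\star$. For one example, let $a^h$ and $a^{\star h}$ be the attention vectors of the student and the teacher, and let $b^h=a^h-a^{\star h}$. The residual is $f-y=\langle U,D\rangle$, where $D=(D^h)_h$ and
$$D^h=a^hv_h^\top-a^{\star h}v_h^{\star\top}=b^hv_h^\top+a^{\star h}e_h'^\top=b^hv_h^{\star\top}+a^he_h'^\top. \tag{6}$$
Since $(D^h)^\top\mathbb 1_n=e_h'$, and probability vectors have norm at most one,
$$\|e_h'\|\le\sqrt n\|D^h\|,\qquad \|b^h\|\max(\|v_h\|,\|v_h^\star\|)\le2\sqrt n\|D^h\|. \tag{7}$$
If $\theta\ne\theta^\star$, then $D\neq0$ almost surely, by (7), (A1) and (A2).

### C.1 Mean directions

Fix $\theta\ne\theta^\star$. Let $\alpha=2\pi_{\hat D}(0)/\|D\|$. Define the *shares* of the blocks $p_h$ and $v_h$ by
$$\omega_h=\alpha\|v_h\|\|b^h\|,\qquad \nu_h=\alpha\|e_h'\|.$$
They are functions of the keys. A bar denotes expectation.

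**Lemma 2.** *We have $\alpha\le1/\|D\|$, $\omega_h\le2\sqrt n$ and $\nu_h\le\sqrt n$. With $\Phi(x)=x^3/(16n^5M^2)$:*

(a) *$\sum_h(\bar\omega_h+\bar\nu_h)\ge1/M$.*

(b) *$\bar G_h'=\bar\nu_h\,\hat e_h'$.*

(c) *$\|\bar G_h\|\le\min\big(\sqrt n,\ 2n\sqrt{\bar\omega_h}+n\sqrt{\bar\nu_h}\big)$.*

(d) *$\langle\bar G_h,\hat e_h\rangle\ge\Phi(\bar\omega_h)-n\sqrt{\bar\nu_h}$.*

*Proof.* By (A3), both $\pi$ and $\nabla\pi=-\pi S$ are integrable. For a unit array $R$ and $x\in\mathbb R$, we claim that
$$\mathbb E\big[S\operatorname{sign}(\langle U,R\rangle-x)\mid K\big]=2\pi_R(x)\,R, \tag{8}$$
where $\pi_R$ is the continuous version of the density. In a direction orthogonal to $R$, the sign is constant along lines and the derivative of $\pi$ integrates to zero. In the direction $R$, the integral is $-\int\pi_R'(z)\operatorname{sign}(z-x)\,dz=2\pi_R(x)$. This proves (8).

In particular $2\pi_R(x)\le\mathbb E[|\langle S,R\rangle|\mid K]\le1$. With (7), this gives the three pointwise bounds. Taking $R=\hat D$ and $x=0$ gives $\mathbb E[\sigma S\mid K]=\alpha D$.

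By (6), $\sum_h(\omega_h+\nu_h)\ge\alpha\|D\|=2\pi_{\hat D}(0)$, which gives (a). Part (b) follows from $(D^h)^\top\mathbb 1_n=e_h'$. Next,
$$\bar G_h=\mathbb E\big[\alpha(K^h)^\top D^h\hat v_h\big]=\mathbb E\big[\omega_h(K^h)^\top\hat b^h\big]+\langle\hat e_h',\hat v_h\rangle\,\mathbb E\big[\nu_h(K^h)^\top a^{\star h}\big].$$
For unit $x$ we have $\mathbb E\|K^hx\|^2\le n$. By Cauchy–Schwarz, the middle expression has norm at most $\sqrt n$. The two terms on the right have norms at most $(n\mathbb E\omega_h^2)^{1/2}\le2n\sqrt{\bar\omega_h}$ and $(n\mathbb E\nu_h^2)^{1/2}\le n\sqrt{\bar\nu_h}$. This proves (c).

Part (d) is trivial if $e_h=0$. Otherwise, Lemma 1.1 and a union bound in (A2) give, for $t\ge0$,
$$\mathbb E\big[\omega_h\langle\hat b^h,K^h\hat e_h\rangle\big]\ge\tfrac12\mathbb E\big[\omega_h\operatorname{gap}(K^h\hat e_h)\big]\ge\tfrac t2\big(\bar\omega_h-n^{5/2}M\sqrt t\big).$$
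Choose $\sqrt t=\bar\omega_h/(2n^{5/2}M)$. □

### C.2 A cell decomposition independent of sparsity

Put $\bar d=H(d+1)m$ and fix $\gamma\in(0,1/2)$. By the last form in (6), the residual of example $i$ is $\langle z_i,w_i\rangle$, where
$$z_i=\big(\|v_h^\star\|b_i^h,\ \|e_h'\|a_i^h\big)_{h\in[H]},\qquad w_i=\big(U_i^h\hat v_h^\star,\ U_i^h\hat e_h'\big)_{h\in[H]}.$$
The vector $z_i\in\mathbb R^{2nH}$ depends only on the keys, the $p_h$ and the norms $\|e_h'\|$. The vector $w_i$ depends only on the values and the directions $\hat e_h'$. By (7), $\|z_i\|\le3\sqrt n\|D_i\|$.

Call an example *degenerate* at $\theta$ if $|\langle k-k',\hat e_h\rangle|\notin[\gamma,1/\gamma]$ for two keys $k,k'$ of some head with $e_h\ne0$. We will use the fact that $L\ge k$ affine functions on $\mathbb R^k$ have at most $(2eL/k)^k$ sign patterns, zeros included.

**Lemma 3.** *Fix the keys of $N\ge3\bar d$ examples. The set $\{\theta\ne\theta^\star\}$ can be split into at most $(QN/(\gamma\bar d))^{C\bar d}$ cells with the following properties. On each cell, the same errors $e_h,e_h'$ vanish and the same examples are degenerate. For every other example, $z_i\neq0$ and $\hat z_i$ varies by at most $\gamma$ over the cell.*

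*Proof.* First fix which errors vanish, in at most $4^H$ ways, and discard the corresponding parts of $z_i$. Let $\psi(x)=1-e^{-x}$. Lift $\theta$ to the vector
$$\Lambda=\big(e_h,\ \hat e_h,\ \log\psi(\|e_h\|),\ \varsigma_h,\ \log\|e_h'\|\big)_{h\in[H]},\qquad \varsigma_h=\frac{\|e_h\|}{1+\|e_h\|},$$
omitting undefined entries. Its dimension is at most $3\bar d$.

*Terms.* Consider a nondegenerate example. For a head $h$, write $s=K^hp_h$ and $Z=\sum_je^{s_j-\max s}\in[1,n]$. By Lemma 1.2, each entry of $z_i$ is a signed sum of at most $n$ positive *terms*, each of the form $e^{E}Y$. There are two kinds.

- The term $\|v_h^\star\|F_{jl}$, for a pair with $\xi=\langle k_j-k_l,\hat e_h\rangle>0$. By (5),
$$E=\log(\|v_h^\star\|a_l^{\star h})+s_j-\max s+\log\psi(\|e_h\|),\qquad Y=\frac{\psi(\xi\|e_h\|)}{\psi(\|e_h\|)\,Z}.$$
- The term $\|e_h'\|a_j^h$, with $E=\log\|e_h'\|+s_j-\max s$ and $Y=1/Z$.

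Once the index of $\max s$ is known, each $E$ is an affine function of $\Lambda$. There are at most $2Hn^3$ candidates for these functions.

*The factor $Y$.* Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $\gamma/n\le Y\le1/\gamma$. We claim that $\log Y$ is $(8/\gamma)$-Lipschitz in each of the bounded quantities $e^{s_j-\max s}$, $\xi$ and $\varsigma_h$.

For the first, this holds because $Z\ge1$. For the others, let $\chi(x)=x/(e^x-1)$. This function is $\frac12$-Lipschitz on $(0,\infty)$ and satisfies $0\le\chi(x)\le\min(1,2/x)$. With $\rho=\|e_h\|$,
$$|\partial_\xi\log Y|=\frac{\chi(\rho\xi)}\xi\le\frac1\gamma,\qquad |\partial_\rho\log Y|=\frac{|\chi(\rho\xi)-\chi(\rho)|}{\rho}\le\min\Big(\frac1\gamma,\frac2{\gamma\rho^2}\Big).$$
The claim follows from $d\rho/d\varsigma_h=(1+\rho)^2$.

*Cells.* Take a grid of mesh $\epsilon_0$ on $[-1/\gamma,1/\gamma]$ that contains $0$, $1$, $\pm\gamma$ and $\pm1/\gamma$. For every example, compare the following quantities with every grid point:
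$$\langle k_j-k_l,\hat e_h\rangle,\qquad \varsigma_h,\qquad e^{s_j-s_l},\qquad e^{E-E'}.$$
Here $E$ and $E'$ range over the candidates of that example, across all heads. After taking logarithms where need be, each comparison is the sign of an affine function of $\Lambda$. The cells are the sign patterns of these functions.

A cell determines degeneracy, the signs of the terms, the index of each $\max s$, and which exponent $E_{\max}$ is largest. It also determines $\xi$, $\varsigma_h$, $e^{s_j-\max s}$ and $e^{E-E_{\max}}$ to within $\epsilon_0$. Hence $e^{-E_{\max}}z_i$ varies by at most $(Q/\gamma)^C\epsilon_0$ on the cell.

The largest rescaled term is at least $\gamma/n$. By Lemma 1.2 the terms cannot cancel, so $\|e^{-E_{\max}}z_i\|\ge\gamma n^{-3/2}$. Taking $\epsilon_0$ to be a large enough fixed power of $\gamma/Q$ makes the variation of $\hat z_i$ at most $\gamma$. We used at most $N(Q/\gamma)^C$ affine functions, which gives the stated count. □

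### C.3 Uniform concentration

Define
$$\Psi_i=\big([K_i^h,\mathbb 1_n]^\top S_i^h\big)_{h\in[H]}\in\mathbb R^{\bar d},\qquad \Gamma(\theta)=\frac1N\sum_i\sigma_i(\theta)\Psi_i.$$
Each of $G_h$ and $G_h'$ is the image of $\Gamma$ under a linear map of norm at most one that depends only on $\theta$. By (A2) and (A3), $\mathbb E\langle\Psi,x\rangle^2\le2n$ for unit $x$. Thus $\mathbb E\|\Psi\|^2\le2n\bar d$.

**Lemma 4.** *If $\epsilon\in(0,1)$ and $N\ge(Q/\epsilon)^C\bar d$, then $\mathbb E\sup_\theta\|\Gamma(\theta)-\bar\Gamma(\theta)\|\le\epsilon$.*

*Proof.* We may ignore $\theta^\star$, where $\Gamma=0$.

*1) Approximating the signs.* Choose a representative in each cell of Lemma 3, using only the keys. For a given $\theta$, let $z_i^\circ$ be the value of $z_i$ at the representative of its cell. Put $\sigma_i^\circ(\theta)=\operatorname{sign}\langle z_i^\circ,w_i(\theta)\rangle$. Then $\sigma_i^\circ=\sigma_i$ unless one of the following occurs:

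- (E1) example $i$ is degenerate;
- (E2) $\|w_i\|_\infty\ge(2nH\gamma)^{-1/2}$;
- (E3) example $i$ is nondegenerate and $|\langle\hat z_i^\circ,w_i\rangle|\le\sqrt\gamma$.

Indeed, if none occurs, then $|\langle\hat z_i-\hat z_i^\circ,w_i\rangle|\le\gamma\|w_i\|\le\sqrt\gamma<|\langle\hat z_i^\circ,w_i\rangle|$.

For fixed $\theta$, (A2) bounds the probability of (E1) by $Hn^2(M\sqrt\gamma+4\gamma^2)$. By (A3), the probability of (E2) is at most $(2nH)^2M\gamma$.

For (E3), condition on all keys and fix $\theta$. Then $\langle z_i^\circ,w_i\rangle$ is the residual $\langle U_i,D_i\rangle$ of the parameter that takes its $p_h$ and $\|e_h'\|$ from the representative, and its $\hat e_h'$ from $\theta$. Since $\|z_i^\circ\|\le3\sqrt n\|D_i\|$ and $\pi_R\le1/2$, the conditional probability of (E3) is at most $3\sqrt{n\gamma}$.

Given the cell, the signs $\sigma_i^\circ$ and the three events are determined by $O(nHN)$ affine functions of $(\hat e_h')_h\in\mathbb R^{Hm}$. So, as $\theta$ varies, they take at most $\mathcal N=(QN/(\gamma\bar d))^{C\bar d}$ joint patterns.

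Let $\iota$ be the supremum over $\theta$ of the fraction of examples with $\sigma_i^\circ\ne\sigma_i$. Apply symmetrization and the finite-class maximal inequality to each of the three events, conditionally on the keys for (E3). This gives
$$\mathbb E\iota\le Q^C\sqrt\gamma+C\sqrt{(\log\mathcal N)/N}.$$

*2) Truncation.* For $L>0$, let
$$\mathcal T=\sup_{\|x\|\le1}\frac1N\sum_i\big(|\langle\Psi_i,x\rangle|-L\big)_+.$$
Each summand has mean at most $2n/L$. Symmetrization and contraction give $\mathbb E\mathcal T\le2n/L+2\sqrt{2n\bar d/N}$.

*3) The remaining finite class.* Let $\varepsilon_i$ be independent random signs, and let $[\cdot]_L$ denote clipping to $[-L,L]$. For each of the at most $\mathcal N$ vectors $\sigma^\circ$, put
$$\mathcal Z_{\sigma^\circ}=\sup_{\|x\|\le1}\frac1N\sum_i\varepsilon_i\sigma_i^\circ\,[\langle\Psi_i,x\rangle]_L.$$
Condition on the data. By contraction, $\mathcal Z_{\sigma^\circ}$ has mean at most $N^{-1}(\sum_i\|\Psi_i\|^2)^{1/2}$. Changing one $\varepsilon_i$ changes it by at most $2L/N$. Hence
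$$\mathbb E\max_{\sigma^\circ}\mathcal Z_{\sigma^\circ}\le\sqrt{2n\bar d/N}+CL\sqrt{(\log\mathcal N)/N}.$$

*Collecting.* Symmetrize, clip, and replace $\sigma$ by $\sigma^\circ$:
$$\mathbb E\sup_\theta\|\Gamma-\bar\Gamma\|\le2\Big(\mathbb E\mathcal T+2L\,\mathbb E\iota+\mathbb E\max_{\sigma^\circ}\mathcal Z_{\sigma^\circ}\Big).$$
Choose $L$, then $1/\gamma$, then the lower bound on $N/\bar d$, as large enough fixed powers of $Q/\epsilon$. The right side is then at most $\epsilon$. □

### C.4 Convergence

Define
$$c_1=\Phi\Big(\frac1{2HM}\Big),\quad c_2=\Big(\frac{c_1}{8n}\Big)^2,\quad c_3=\Phi(c_2),\quad \tau=\Big(\frac{c_3}{8n}\Big)^2,\quad \kappa=\frac{c_3}{4\sqrt n}.$$
All are at least $Q^{-C}$, and $\tau\le c_3\le c_2\le c_1\le(2HM)^{-3}$.

By Lemma 4 and Markov's inequality, with probability at least $1-\zeta$ every $G_h$ and $G_h'$ is within $\epsilon=\tau/4\le c_3/8$ of its mean, for all $\theta$ simultaneously. We work on this event.

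**The selected block points toward the teacher.** Let $\theta\ne\theta^\star$. Let $G$ and $e$ be the direction and the error of the selected block. We claim that
$$\langle\hat G,e\rangle\ge\kappa\|e\|,\quad\text{and the mean share of this block is at least }\tau/2. \tag{9}$$

Suppose $v_h$ is selected. Lemma 2(b) gives $\bar\nu_h\ge3\tau/4$. The cosine between $G_h'$ and $e_h'$ is then at least $(\bar\nu_h-\epsilon)/(\bar\nu_h+\epsilon)\ge1/2$.

Suppose instead that $p_h$ is selected. Then $\bar\nu_l\le2\tau$ for all $l$, which also holds when the values are frozen at the teacher. Thus $n\sqrt{\bar\nu_l}\le c_3/4$ and $\sum_l\bar\nu_l\le1/(2M)$. By (a), some $l$ has $\bar\omega_l\ge1/(2HM)$. By (d) and the selection rule,
$$\|\bar G_h\|\ge\|\bar G_l\|-2\epsilon\ge c_1-c_3/4-2\epsilon\ge c_1/2.$$
Now (c) gives $\bar\omega_h\ge c_2$. Then (d) gives $\langle G_h,\hat e_h\rangle\ge c_3-c_3/4-\epsilon\ge c_3/2$. Since $\|G_h\|\le2\sqrt n$, this proves (9).

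**Radii bound errors.** If $\|e\|\le r$, then by (9) and convexity in $\|e\|\in[0,r]$,
$$\|e-\kappa r\hat G\|^2\le\|e\|^2-2\kappa^2r\|e\|+\kappa^2r^2\le\max(\kappa^2,1-\kappa^2)\,r^2=(1-\kappa^2)r^2.$$
At $\theta^\star$ the iterate does not move. By induction, every block stays within its radius of the teacher. This proves part (i).

**No block is left behind.** Assume the hypotheses of (ii), and fix an iterate $\theta\ne\theta^\star$. Let $e_{\max}$ be the largest norm of a block error. By (A2), we can choose $L\in[1,Q^C]$ so that a fresh example satisfies
$$\|K^h\hat e_h\|\le L,\qquad \|K^hp_h^\star\|\le Lr_0,\qquad \operatorname{gap}(K^h\hat e_h)\ge1/L$$
for all $h$ with $e_h\neq0$, except with probability $\tau/(8\sqrt n)$. Shares are at most $2\sqrt n$. So, by (9), some example satisfies these bounds and gives the selected block a share of at least $\tau/4$. Fix such an example.

Along the segment from $p_h^\star$ to $p_h$, all its attention weights are at least $e^{-4Lr_0}/n$. Let $\delta$ be $K^he_h$ minus its mean. We have $\delta^\top J(a)\delta\ge(\min_ja_j)\|\delta\|^2$ and $\|J(a)\|_{op}\le1$. Integrating along the segment, and using $\|\delta\|\ge\operatorname{gap}(\delta)/2$, gives
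$$\frac{e^{-4Lr_0}}{2nL}\,\|e_h\|\le\|b^h\|\le L\|e_h\|.$$
By (7) and (A1),
$$\|D\|\ge\frac{e^{-4Lr_0}}{4n^{3/2}LM}\,e_{\max}.$$
Since $\|v_h\|\le2r_0$, the share of the selected block is at most $2r_0L\|e\|/\|D\|$. Comparing this with $\tau/4$ yields
$$e_{\max}\le\exp(Q^Cr_0)\,\|e\|\le\exp(Q^Cr_0)\,r,$$
where $r$ is the radius of the selected block.

In $T$ steps, some block is selected at least $T/(2H)$ times. At the returned iterate we therefore have $r\le r_0(1-\kappa^2)^{(T/(2H)-1)/2}$. This proves part (ii). □

## D PROOF OF THEOREM 2

Write $p^\star=\beta q$ with $q$ a unit vector. For one example let $t=Xq$, $u=Xv$ and $s^\star=\beta t$. Define $\tilde J$ using the two largest entries of $t$, and put $\tilde J^\star=\tilde J(s^\star)$.

### D.1 Most examples are regular

**Lemma 5.** *For every unit vector $w$ and every $x\in(0,1)$, we have $\mathbb P(|u^\top\tilde J^\star Xw|\le x)\le Cn^2x^{1/5}$.*

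*Proof.* Restrict $X$ to a three-dimensional space containing $q,v,w$, and condition on $t$. Then $X=tq^\top+Y$, where $Y$ has $2n$ independent standard Gaussian coordinates. The quantity $P(Y)=u^\top\tilde J^\star Xw$ is a polynomial of degree at most two.

Write $P(Y)=P_0+\langle P_1,Y\rangle+\langle Y,P_2Y\rangle$ with $P_2$ symmetric. Then $\mathbb EP^2=(P_0+\operatorname{tr}P_2)^2+\|P_1\|^2+2\|P_2\|^2$. Hence, at every point $Y$,
$$|P(Y)|\le C\sqrt n\,(1+\|Y\|^2)\,(\mathbb EP^2)^{1/2}.$$

In dimension three, the inner product of a fixed unit vector with a uniformly random one is uniform on $[-1,1]$. So some unit vector has inner products of absolute value at least $1/4$ with each of $q,v,w$. Rescale it to a vector $\xi$ with $\langle\xi,q\rangle=1$. At the point $X=t\xi^\top$ we have $\|Y\|\le4\|t\|$ and
$$|P|=|\langle\xi,v\rangle\langle\xi,w\rangle|\;t^\top\tilde J^\star t\ge\operatorname{gap}(t)^2/16.$$

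For $y\in(0,1)$, we have $\operatorname{gap}(t)\ge y$ and $\|t\|^2\le1/y$ except with probability $2n^2y$. On this event $(\mathbb EP^2)^{1/2}\ge cy^3/\sqrt n$. Apply (2) and take $y=x^{1/5}$. □

Call example $i$ *$x$-regular for $w$* if
$$\operatorname{gap}(t_i)\ge x,\qquad \|u_i\|\le1/x,\qquad \|X_iw\|\le1/x,\qquad |u_i^\top\tilde J_i^\star X_iw|\ge x.$$
Call a batch $I$ *well-conditioned* if its stacked token matrix $X_I\in\mathbb R^{nB\times d}$ has all its singular values in $[\sqrt d/2,2\sqrt d]$. With probability at least $0.995$, the following hold for all unit $w$ and all $x\in(0,1)$.

- (F1) $\frac1N\sum_i\|X_iw\|^2\le4n$.
- (F2) The fraction of examples that are not $x$-regular for $w$ is at most $Cn^2x^{1/5}+C\sqrt{d/N}$.
- (F3) The fraction of batches that are not well-conditioned is at most $Ce^{-d/32}$.

Here (F1) is the Gaussian operator norm bound, and it controls the third regularity condition. The other three conditions define classes of VC dimension $O(d)$, the last being a slab in $X_i^\top\tilde J_i^\star u_i$. So (F2) follows from Lemma 5 and the VC inequality. Finally, when $d\ge16nB$, a fixed batch fails to be well-conditioned with probability at most $2e^{-d/32}$. Markov's inequality gives (F3).

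### D.2 Drift in the basin

Let $e=p-p^\star$ with $0<\|e\|\le\varrho\bar\beta$. Suppose that an example is $x$-regular for $\hat e$ and that $\varrho\le x^5/(32n)$. Then
$$\operatorname{osc}(Xe)\le\frac{4\varrho(1+\beta)}x\le\frac{4\varrho}{x^2}\big(1+\operatorname{gap}(s^\star)\big).$$
By Lemma 1.3, for all $\lambda\in[0,1]$,
$$\big|u^\top\tilde J(s^\star+\lambda Xe)X\hat e-u^\top\tilde J^\star X\hat e\big|\le16n\varrho/x^4\le x/2.$$
So the derivative of $f$ along the segment from $p^\star$ to $p$ has a constant sign $\sigma$. This is also the sign of the residual. Thus $\nabla\ell(p)$ is a positive multiple of $\sigma X^\top\tilde J(Xp)u$. That vector has inner product at least $x/2$ with $\hat e$, and norm at most $2n\|X\|_{op}/x$. Hence
$$\langle\nabla\ell(p),\hat e\rangle\ge\frac{x^2}{4n\|X\|_{op}}\,\|\nabla\ell(p)\|>0. \tag{10}$$

We now choose $x_2\le x_1$, both fixed powers of $1/(nB)$, using (F2) and the lower bound on $N/d$. Choose $x_1$ so that a random batch contains an example that is not $x_1$-regular with probability at most $1/4$. Put $\mu=x_1^2/(8n)$. Choose $x_2$ so that the corresponding probability $\chi$ satisfies $4\sqrt{nB\chi}\le\mu/8$. Set $\varrho=x_2^5/(32n)\le\mu/4$.

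Consider $\sqrt d\,\langle\hat g_I,\hat e\rangle$ for each kind of batch.

- If $I$ is well-conditioned and all its examples are $x_1$-regular, it is at least $\mu$. This follows from (10) and the triangle inequality, whatever the sizes of the individual gradients. Such batches have probability at least $1/2$.
- If all examples of $I$ are $x_2$-regular, it is nonnegative by (10).
- For any other well-conditioned batch, it is at least $-2\|X_I\hat e\|$, because $\hat g_I$ lies in the row span of $X_I$. By Cauchy–Schwarz and (F1), these batches contribute at least $-4\sqrt{nB\chi}\ge-\mu/8$ to the mean.
- By (F3), the remaining batches contribute at least $-C\sqrt d\,e^{-d/32}$. This is at least $-\mu/8$ when $d\ge CnB$.

Therefore
$$\mathbb E_I\langle\hat g_I(p),\hat e\rangle\ge\kappa_0:=\varrho/\sqrt d\qquad\text{whenever }0<\|e\|\le\varrho\bar\beta. \tag{11}$$

### D.3 Proof of part (i)

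Set
$$\lambda=\frac{\kappa_0}{16\log(100T)},\qquad r_t=\varrho\bar\beta\,(1-\lambda\kappa_0/4)^t,\qquad \eta_t=\lambda r_t.$$
Let $x_t=\|p_t-p^\star\|/r_t$, so that $x_0\le1/2$. While $x_t\le1$, we have $|x_{t+1}-x_t|\le2\lambda$.

Suppose $1/2\le x_t\le1$. The inequality $\|e-\eta\hat g\|\le\|e\|-\eta\langle\hat g,\hat e\rangle+\eta^2/(2\|e\|)$ and (11) give
$$\mathbb E[x_{t+1}-x_t\mid p_t]\le\frac{-\lambda\kappa_0+\lambda^2+\lambda\kappa_0/4}{1-\lambda\kappa_0/4}\le-\frac{\lambda\kappa_0}2.$$
By Hoeffding's lemma, $\exp(\kappa_0x_t/(4\lambda))$ is a supermartingale while $x_t\in[1/2,1]$.

An excursion above $1/2$ starts below $3/4$. So it exceeds $1$ with probability at most $e^{-\kappa_0/(16\lambda)}=1/(100T)$. There are at most $T$ excursions. Hence $\|p_T-p^\star\|\le r_T$ with probability at least $0.99$, which implies the stated bound.

### D.4 Proof of part (ii)

Assume $\beta>0$, since otherwise the claim is trivial. Let $\Pi$ project onto $v^\perp$. Let $\bar u$ be the mean of the entries of $u$, and put $\tilde u=u-\bar u\mathbb 1_n$. The span in (ii) contains
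$$\xi=-n\,\Pi\nabla\mathcal L(0)=\frac1N\sum_i(y_i-\bar u_i)\,\Pi X_i^\top\tilde u_i,\qquad y_i=f_i(p^\star).$$
The matrix $X\Pi$ is independent of $u$. Gaussian integration by parts therefore gives
$$\mathbb E\xi=\lambda_\star\Pi p^\star,\qquad \lambda_\star=\mathbb E\big[u^\top J(\phi(\beta t))u\big].$$
Since $|y-\bar u|\le\|\tilde u\|$, each summand of $\xi$ has second moment at most $d\,\mathbb E\|\tilde u\|^4\le3n^2d$. So $\|\xi-\mathbb E\xi\|\le Cn\sqrt{d/N}$ with probability at least $0.995$.

Let $\vartheta$ be the angle between $v$ and $q$. Then $u=t\cos\vartheta+g\sin\vartheta$, with $g$ standard Gaussian and independent of $t$. Hence
$$\lambda_\star\ge\sin^2\vartheta\;\Upsilon(\beta),\qquad \Upsilon(\beta)=\mathbb E\operatorname{tr}J(\phi(\beta t)).$$
We have $\operatorname{tr}J(\phi(\beta t))\ge2e^{-\beta\operatorname{osc}(t)}/n^2$ and $\mathbb E\operatorname{osc}(t)\le2+\log n$. Jensen's inequality gives $\Upsilon(\beta)\ge c/n^3$ for $\beta\le1$. A second integration by parts gives $\beta\Upsilon(\beta)=\mathbb E\langle t,\phi(\beta t)\rangle$, which is nondecreasing in $\beta$. Thus $\Upsilon(\beta)\ge c/(n^3(1+\beta))$ for all $\beta$.

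The distance from $p^\star$ to the span is at most the smaller of $\|\Pi p^\star\|$ and $\|\Pi p^\star-\xi/\lambda_\star\|$. It is therefore at most
$$(1+\beta)\min\Big(\sin\vartheta,\ \frac{Cn^4\sqrt{d/N}}{\sin^2\vartheta}\Big)\le\bar\beta\,\big(Cn^4\sqrt{d/N}\big)^{1/3}.$$
This is at most $\varrho\bar\beta/4$ when $N\ge(nB)^Cd$. □

## E PROOF OF PROPOSITION 1

Let $a$ be an attention vector with largest entry $a_{\max}$, and let $u$ be the values. Then
$$\|J(a)u\|_1=\sum_ja_j|u_j-a^\top u|\le\min\big(2u_0,\ 4u_0(1-a_{\max})\big).$$
Every residual is at most $2u_0$ in absolute value, so $\|\nabla\ell_i\|\le A$ everywhere.

Consider an example with margin at least $\Delta$. Inside $\mathcal B$, its top score keeps a lead of at least $\Delta-2k_0r=\Delta/2$. So $1-a_{\max}\le ne^{-\Delta/2}$, and $\|\nabla\ell_i\|\le2nAe^{-\Delta/2}$ there. The gradients of the other examples are orthogonal to $V$. This proves (ii).

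For (i), consider the last iterate outside $\mathcal B$ before the distance to $p^\star$ first falls to $r/2$. The step from that iterate has length at most $r/4$. The later steps must cover a distance of at least $r/4$, and each has length at most $(r/4)\cdot2ne^{-\Delta/2}$. □
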